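\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage{algorithm,algpseudocode}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{assumption}[proposition]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Epoch}{\mathrm{Epoch}}
\newcommand{\Mean}{\mathrm{Mean}}
\newcommand{\Scan}{\mathrm{Scan}}

\title{Trapped Stochastic Gradient Descent Ascent\\ and the Optimal Almost Sure Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An almost sure rate describes what one run of a stochastic algorithm achieves on one fixed problem. For nonconvex strongly concave min-max problems, the first such rate for the squared gradient norm was $o(k^{-2/5+\zeta})$ after $k$ stochastic gradients, for Randomized SGDA. It was later improved to $o(k^{-1/2+\zeta})$, which matches the exponent of the worst-case lower bounds. We show that this exponent can nevertheless be improved whenever the outer variable lies in $\R^d$ and the minimum is attained. Our method, Trapped SGDA, restarts descent ascent from hyperplane cuts and uses no problem constant other than $d$. For $d\ge3$, its current output converges almost surely at the rate $k^{-1/2-1/(d+1)}$, up to logarithms. For every $d\ge17$, we prove that no algorithm guarantees a larger exponent, even for its best iterate.
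\end{abstract}

\section{Introduction}

\textbf{Stochastic min-max problems.} Robust learning, policy evaluation and learning with entropic optimal transport all lead to problems of the form
\begin{equation}\label{eq:problem}
\min_{\theta\in\R^d}\phi(\theta),\qquad \phi(\theta)=\max_{v\in\cV}F(\theta,v),\qquad F(\theta,v)=\E_z[f(\theta,v;z)],
\end{equation}
where $\cV\subseteq\R^n$ and $F$ is smooth, strongly concave in $v$, and possibly nonconvex in $\theta$. Progress is measured by $\norm{\nabla\phi}^2$ as a function of the number $k$ of stochastic gradients used.

\medskip\noindent\textbf{Almost sure rates.} \citet{sebbouh2022} introduced Randomized Stochastic Gradient Descent Ascent (RSGDA) and proved that its best iterate converges almost surely at the rate $o(k^{-2/5+\zeta})$, for any prescribed $\zeta>0$. \citet{liu2023} obtained $o(k^{-1/2+\zeta})$, which is the best almost sure rate we know of for this problem. The exponent $1/2$ corresponds to the worst-case complexity $\epsilon^{-4}$ of reaching $\norm{\nabla\phi}\le\epsilon$. However, a worst-case lower bound chooses a new problem for each $\epsilon$. It does not determine how fast one can converge when the problem is fixed.

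\medskip\noindent\textbf{Our Contributions.} Let
\[
\gamma_d=\frac12+\frac1{d+1}.
\]
$(i)$ We give a restarted descent ascent method whose current output converges almost surely at the rate $k^{-\gamma_d}$, up to logarithms (Cor.~\ref{cor:as}). $(ii)$ We prove that $\gamma_d$ is the optimal exponent over all algorithms for every $d\ge17$ (Prop.~\ref{prop:lower}).

\begin{center}
\begin{tabular}{lll}
\toprule
Method & Almost sure rate for $\norm{\nabla\phi}^2$ & Measured at\\
\midrule
RSGDA \citep[Cor.~3.2]{sebbouh2022} & $o(k^{-2/5+\zeta})$ & best iterate\\
RSGDA \citep[Thm.~3]{liu2023} & $o(k^{-1/2+\zeta})$ & best iterate\\
Trapped SGDA, $d\ge3$ & $k^{-\gamma_d}(\log k)^{\cO(d)}$ & current output\\
Any algorithm, $d\ge17$ & $\cO(k^{-\gamma_d-\zeta})$ is impossible & best iterate\\
\bottomrule
\end{tabular}
\end{center}

\section{Background}

\subsection{Assumptions}

\paragraph{The objective.}
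\begin{assumption}\label{asm:F}
The set $\cV$ is nonempty, closed and convex. The gradient $\nabla F$ is $L$-Lipschitz on $\R^d\times\cV$, each $F(\theta,\cdot)$ is $\mu$-strongly concave, and $\phi$ attains its minimum $\phi_*$.
\end{assumption}

\citet{sebbouh2022} also formulate their problem and their potential with $\min\phi$. Their proof only needs a finite infimum, whereas ours uses the existence of a minimizer. We need neither a bound on its norm nor bounded level sets. The next lemma is standard.

\begin{lemma}[{\citealp[Lemma 4.3]{lin2020}; \citealp[Lemma 2.2]{sebbouh2022}}]\label{lem:smooth}
Let Assumption~\ref{asm:F} hold, and put $\kappa=L/\mu$ and $\ell=2\kappa L$. The maximizer $v^*(\theta)$ of $F(\theta,\cdot)$ on $\cV$ is $\kappa$-Lipschitz in $\theta$, and $\nabla\phi(\theta)=\nabla_\theta F(\theta,v^*(\theta))$ is $\ell$-Lipschitz.
\end{lemma}

\paragraph{The noise.}
\begin{assumption}\label{asm:noise}
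There is $\sigma<\infty$ such that, on $\R^d\times\cV$, $\E_z[\nabla f(\theta,v;z)]=\nabla F(\theta,v)$ and
\[
\E_z\norm{\nabla f(\theta,v;z)-\nabla F(\theta,v)}^2\le\sigma^2\left(1+\norm{v-v^*(\theta)}^2\right).
\]
\end{assumption}

This covers bounded variance. It also covers the model of \citet{sebbouh2022}, where the noise in $v$ is bounded by $\tilde\sigma^2$ only at $v^*(\theta)$. Indeed, their proof invokes the analysis of SGD with samples that are smooth in $v$, and then $\E_z\norm{\nabla_vf}^2\le2\tilde\sigma^2+\cO(L^2)\norm{v-v^*(\theta)}^2$.

\subsection{Review of Rates and Lower Bounds}

\textbf{Definitions.} A \emph{call} at $(\theta,v)$ returns $\nabla f(\theta,v;z)$ for a fresh independent sample $z$. An \emph{algorithm} chooses each query $(\theta_k,v_k)$ as a measurable function of a random seed and of the previous answers. SGDA, its epoch version ESGDA, RSGDA and their minibatch or momentum variants are algorithms in this sense.

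\medskip\noindent\textbf{Dimension-free complexity.} Minibatch SGDA needs $\cO(\kappa^3\epsilon^{-4})$ calls \citep{lin2020}. SAPD+ needs $\cO(\kappa\epsilon^{-4})$ calls for a Moreau envelope criterion \citep{zhang2022}. Lower bounds $\Omega(\kappa\epsilon^{-4})$ are due to \citet{zhou2026} and \citet{zhang2026}, following \citet{arjevani2023}. The hard problems in these constructions, and their dimension, change with $\epsilon$.

\medskip\noindent\textbf{Fixed dimension.} For minimization over a cube with an exact oracle, \citet{vavasis1993} accelerated gradient descent by a preliminary grid search. The cut and flow method of \citet[Thm.~3]{bubeck2024} searches only hyperplane sections and uses $\tilde\cO(\epsilon^{-2(d-1)/(d+1)})$ exact values and gradients. Our outer loop is their method. Lower bounds in fixed dimension commonly hide a descending path \citep{aldous1983,vavasis1993,bubeck2024,hollender2025}, and two recent preprints \citep{preA,preB} announce the optimality of gradient descent in fixed dimension. Asymptotic lower bounds for first-order methods are studied by \citet{hinder2026}.

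\medskip\noindent\textbf{Motivating Trapped SGDA.} Cut and flow does not apply directly to \eqref{eq:problem}. It compares values of $\phi$, while we observe neither values nor unbiased gradients of $\phi$. It also solves a constrained problem, and may stop on the boundary of the cube at a point where $\nabla\phi$ is large. We handle the first difficulty by integrating gradient estimates along a tree. For the second, we note that a box containing a minimizer either has a minimizer on its boundary or traps every descent path that starts low enough.

\section{Trapped Stochastic Gradient Descent Ascent}\label{sec:method}

We assume $d\ge3$. Smaller dimensions are covered, with the exponent $\gamma_3=3/4$, by adding dummy coordinates. Algorithm~\ref{alg:main} uses two subroutines, which are specified in Appendix~\ref{app:routines}.
\begin{itemize}
\item $\Mean(\theta,\theta',a)$ runs epochs of stochastic gradient ascent to estimate the average of $\nabla\phi$ on the segment $[\theta,\theta']$ to accuracy $a$.
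\item $\Scan(\cS,X)$ takes a family $\cS$ of axis-parallel boxes of dimension $d-1$ and a finite set $X$. It returns a point that minimizes $\phi$ over their union up to a tolerance $h$.
\end{itemize}
We write $\hat\theta_k$ for the value of the output $\hat\theta$ after $k$ calls, counting all calls made inside the subroutines.

\begin{algorithm}[h]
\caption{Trapped SGDA}\label{alg:main}
\begin{algorithmic}
\State \textbf{Initialisation:} $\hat\theta=0$ and any $v_0\in\cV$
\For{stages $j=2,3,\dots$}
  \State $\epsilon=2^{-j}$, \ $h=\epsilon^{8/(d+3)}$
  \For{$R=1,\dots,j$}
    \State $B=[-R,R]^d$, \ $x=\Scan\big(\{\text{facets of }B\},\,B\cap\frac Rj\mathbb Z^d\big)$
    \For{$dj$ cuts}
      \State Let $S$ be the section of $B$ that halves a longest side
      \State $y=\Scan(\{S\},\{x\})$
      \For{$\lceil3jh/\epsilon^2\rceil$ descent steps}
        \State $g=\Mean(y,y,\epsilon)$
        \State \textbf{if} $\norm g\le3\epsilon$ \textbf{then} set $\hat\theta=y$ and go to the next stage
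        \State $y\gets y-(\epsilon/j)\,g/\norm g$
      \EndFor
      \State \textbf{if} $y\notin B$ \textbf{then} go to the next $R$
      \State $x\gets y$, \ $B\gets$ a closed half of $B$, cut by $S$, that contains $y$
    \EndFor
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The analysis rests on a guarantee for a single stage.

\begin{proposition}\label{prop:stage}
Stage $j$ of Alg.~\ref{alg:main} makes at most $C_d\,j^{2d+15}\,4^{j/\gamma_d}$ calls, where $C_d$ depends only on $d$. Under Assumptions~\ref{asm:F} and~\ref{asm:noise} there is $j_0$, depending on the problem and on $v_0$, such that for each $j\ge j_0$, with probability at least $1-e^{-j^2/9}$, stage $j$ sets $\hat\theta$ to a point with $\norm{\nabla\phi(\hat\theta)}\le4\cdot2^{-j}$.
\end{proposition}

\noindent\textbf{Almost sure convergence rate.} The failure probabilities are summable, which gives our main upper bound.

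\begin{corollary}\label{cor:as}
Let Assumptions~\ref{asm:F} and~\ref{asm:noise} hold. There is $C'_d$, depending only on $d$, such that almost surely, for all sufficiently large $k$,
\[
\norm{\nabla\phi(\hat\theta_k)}^2\le C'_d\left(\frac{(\log k)^{2d+15}}{k}\right)^{\frac12+\frac1{d+1}}.
\]
In particular, $\norm{\nabla\phi(\hat\theta_k)}^2=o(k^{-\gamma_d+\zeta})$ for all $\zeta>0$, almost surely.
\end{corollary}

\noindent\textbf{(a) Origin of the exponent.} Up to logarithms, a scan costs $h^{-(d+1)/2}$ calls, and lowering $\phi$ by $h$ costs $h\epsilon^{-4}$ calls. Our choice of $h$ makes both equal to $\epsilon^{-4+8/(d+3)}$.

\medskip\noindent\textbf{(b) Scope.} The result is asymptotic, and it concerns the restarted method, not RSGDA itself. The quantities $L$, $\mu$, $\sigma$ and the location of a minimizer affect only the time from which the bound holds. That time and the constant $C'_d$ can be very large, so we make no claim about practical performance.

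\section{Optimality of the Exponent}

The lower bound holds even when the inner problem is trivial.

\begin{proposition}\label{prop:lower}
Let $d\ge17$ and $\cV=\R$. For every algorithm there is a problem $F(\theta,v)=\phi(\theta)-v^2/2$ that satisfies Assumption~\ref{asm:F} with $L=\mu=1$, has unbiased stochastic gradients of variance at most $1$, has a minimizer in the unit ball, and on which the queries satisfy, almost surely,
\[
\limsup_{k\to\infty}\ k^{\gamma_d+\zeta}\min_{t=0,\dots,k-1}\norm{\nabla\phi(\theta_t)}^2=\infty\qquad\text{for all }\zeta>0.
\]
\end{proposition}

An algorithm can query each of its outputs at the price of doubling $k$, so the bound also applies to outputs. Hence the optimal almost sure exponent is exactly $\gamma_d$ for $d\ge17$, both for the current output and for the best iterate.

\medskip\noindent\textbf{The hard problem.} For one accuracy $\epsilon$, we dig a valley that crosses a distant maze, passes through a narrow neck near the origin, and opens into a thin flat cone. Following the maze costs about $h\epsilon^{-4}$ calls, and finding the neck directly costs about $h^{-(d+1)/2}$. We then repeat the construction inside the flat cone, for a much smaller accuracy. The necks converge to a minimizer.

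The maze combines hidden paths, as in the works cited above, with the Bernoulli masking of \citet{arjevani2023}. We prove the version we need, but we do not claim hardness in fixed dimension as a new phenomenon. The exponent $\gamma_d$ on a single problem with a minimizer comes from the neck and the nesting.

\paragraph{Conclusion.} On a fixed nonconvex strongly concave problem that has a solution, restarted descent ascent converges polynomially faster than $k^{-1/2}$. The exponent $1/2+1/(d+1)$ is optimal for $d\ge17$. We do not determine the optimal exponent for $d\le16$, nor the exact lower-order factors.

\appendix
\begin{center}\bfseries APPENDIX\end{center}
\begin{itemize}
\item \S\ref{app:routines} specifies the subroutines of Alg.~\ref{alg:main}.
\item \S\ref{app:upper} proves the results of \S\ref{sec:method}.
\item \S\ref{app:lower} proves Proposition~\ref{prop:lower}.
\end{itemize}

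\section{Complete description of the subroutines}\label{app:routines}

All subroutines depend on the stage $j$ and use fresh samples.

\paragraph{$\Epoch_l(\theta)$, for $l\ge0$.} Starting from $v_0$, make $j^34^l$ steps $v\gets\Pi_\cV(v+\eta\nabla_vf(\theta,v;z))$ with $\eta=4^{-l}/j$. Return the average of $j^34^l$ samples of $\nabla_\theta f(\theta,v;z)$ at the final $v$. By convention, $\Epoch_{-1}=0$.

\paragraph{$\Mean(\theta,\theta',a)$.} This is a multilevel estimator \citep{giles2008,asi2021}, followed by the usual median trick. Let $K=\lceil\log_2(j^2/a)\rceil$. Let $\Delta_l=\Epoch_l(\vartheta)-\Epoch_{l-1}(\vartheta)$, where $\vartheta$ is uniform on $[\theta,\theta']$. Let $Y$ be the sum over $l=0,\dots,K$ of the average of $4^{K-l}$ copies of $\Delta_l$, with all copies independent. Return a coordinatewise median of $j^2$ independent copies of $Y$.

\paragraph{$\Scan(\cS,X)$.} Let $P=\lceil\log_2(j^2/\sqrt h)\rceil$. For $S\in\cS$ and $0\le p\le P$, the nodes of level $p$ form the regular grid on $S$ with $2^p+1$ points per side. The points of $X$ are further nodes of level $0$. The parent of a node of level $0$ is the origin, which has score $0$. The parent of a node of level $p\ge1$ is a nearest node of level $p-1$ on the same $S$. A node $y$ of level $p$ with parent $y'$ receives
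\[
\mathrm{score}(y)=\mathrm{score}(y')+\ip{\Mean(y',y,2^ph/j^3)}{y-y'}.
\]
Return a node of smallest score.

\section{Proofs}\label{app:upper}

We take $j$ large, depending on the problem and on $v_0$. Since $d\ge3$, we have $\epsilon^{4/3}\le h\le1$. Every scan takes place in $[-j,j]^d$, and every descent path has length at most $3h/\epsilon+1$. Thus, whatever the noise, every use of $\Mean$ satisfies
\begin{equation}\label{eq:range}
\norm\theta,\norm{\theta'}\le4^j,\qquad\norm{\theta-\theta'}\le2j\sqrt d,\qquad\epsilon^2\le a\le1,\qquad K\le3j.
\end{equation}

\subsection{Accuracy and cost of the subroutines}

Say that a use of $\Mean$ is \emph{accurate} if its output is within $a$ of $I=\int_0^1\nabla\phi(\theta+u(\theta'-\theta))\,du$.

\begin{lemma}\label{lem:mean}
Under \eqref{eq:range}, $\Mean$ makes $\cO(j^{10}a^{-2})$ calls and is accurate with probability at least $1-de^{-j^2/8}$.
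\end{lemma}

\begin{proof}
Consider $\Epoch_l(\vartheta)$ with $\norm\vartheta\le4^j$ and $l\le3j$. Put $v^*=v^*(\vartheta)$ and $r=\norm{v-v^*}^2$. We have $v^*=\Pi_\cV(v^*+\eta\nabla_vF(\vartheta,v^*))$, and $\Pi_\cV$ is nonexpansive. So one ascent step gives
\[
\E[r^+\mid v]\le(1-2\eta\mu+\eta^2L^2)r+\eta^2\sigma^2(1+r)\le(1-\eta\mu)r+\eta^2\sigma^2.
\]
Initially $r=\cO(16^j)$, by Lemma~\ref{lem:smooth}. At the end of the epoch,
\[
\E r\le\cO(16^je^{-\mu j^2})+\eta\sigma^2/\mu=\cO(4^{-l}/j).
\]
Hence
\[
\E\norm{\Epoch_l(\vartheta)-\nabla\phi(\vartheta)}^2\le L^2\,\E r+\frac{\sigma^2(1+\E r)}{j^34^l}\le4^{-l}.
\]
It follows that $\E\norm{\Delta_l}^2\le9\cdot4^{-l}$ for $l\ge1$, and that $\E\norm{\Delta_0-\nabla\phi(\theta)}^2\le2+8d\ell^2j^2$. The expectations of the $\Delta_l$ telescope, so $\norm{\E Y-I}\le2^{-K}$. Therefore
\[
\E\norm{Y-I}^2\le4^{-K}(3+8d\ell^2j^2+9K)\le j^34^{-K}.
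\]
A given coordinate of $Y-I$ exceeds $2j^{3/2}2^{-K}$ in absolute value with probability at most $1/4$. By Hoeffding's inequality, its median does so with probability at most $e^{-j^2/8}$. As $2\sqrt d\,j^{3/2}2^{-K}\le a$, the accuracy claim follows. The cost is $\cO(j^2(K+1)j^34^K)=\cO(j^{10}a^{-2})$.
\end{proof}

\begin{lemma}\label{lem:scan}
Each scan of stage $j$ makes $\cO_d(j^{2d+13}h^{-(d+1)/2})$ calls. If its uses of $\Mean$ are accurate, it returns a point $y$ with $\phi(y)\le h+\min\{\phi(\theta):\theta\in X\cup\bigcup_{S\in\cS}S\}$.
\end{lemma}

\begin{proof}
An edge of level $p$ has length at most $2j\sqrt d\,2^{-p}$, so it adds at most $2\sqrt d\,h/j^2$ to the error of a score. Since $P=\cO(j)$, the score of every node $y$ is within $h/4$ of $\phi(y)-\phi(0)$.

Let $y^*$ minimize $\phi$ on $S$. Round its coordinates to a nearest node $y$ of level $P$, so that $\norm{y-y^*}\le\sqrt{dh}/j$. Coordinates at an endpoint of their range do not change. In the other coordinates, the partial derivative of $\phi$ at $y^*$ vanishes. Thus $\phi(y)\le\phi(y^*)+\ell dh/(2j^2)\le\phi(y^*)+h/2$, which proves the accuracy claim.

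By Lemma~\ref{lem:mean}, and since $d\ge3$, the grids cost
\[
\cO_d\Big(j^{16}h^{-2}\sum_{p=0}^P2^{p(d-3)}\Big)=\cO_d\big(j^{2d+11}h^{-(d+1)/2}\big).
\]
The at most $(2j+1)^d$ points of $X$ cost $\cO_d(j^{d+16}h^{-2})$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:stage}}

\begin{proof}
A stage contains $\cO_d(j^2)$ scans and descents, and a descent costs $\cO(j^{11}h\epsilon^{-4})$. The cost bound follows from $h\epsilon^{-4}=h^{-(d+1)/2}=4^{j/\gamma_d}$. This count does not depend on the problem.

The stage uses $\Mean$ at most $2^{\cO(j)}$ times. Apply Lemma~\ref{lem:mean} to each use, conditionally on the past. With probability at least $1-e^{-j^2/9}$ all uses are accurate, and we work on this event. If the test $\norm g\le3\epsilon$ ever succeeds, then $\norm{\nabla\phi(\hat\theta)}\le4\epsilon$ and we are done. Suppose that it never succeeds.

At each point $y'$ of a descent step,
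\[
\ip{\nabla\phi(y')}{g/\norm g}\ge\norm g-\epsilon-\ell\epsilon/j\ge\epsilon.
\]
So $\phi$ decreases along the whole polygonal path, and each descent lowers it by at least $3h$.

Fix an integer $R\ge1$, independent of $j$, such that $B_0=[-R,R]^d$ contains a minimizer. The stage tries this $R$. There are two cases.

\emph{Case 1: $\min_{\partial B_0}\phi=\phi_*$.} By Lemma~\ref{lem:scan}, the first two scans give $\phi(x)\le\phi_*+h$ and $\phi(y)\le\phi_*+2h$. A further decrease by $3h$ is impossible.

\emph{Case 2: $\min_{\partial B_0}\phi>\phi_*$.} The grid $B_0\cap\frac Rj\mathbb Z^d$ ensures that $\phi(x)\le\phi_*+\ell dR^2/j^2+h$. For large $j$, we therefore start with
\begin{equation}\label{eq:trap}
x\in B,\qquad\phi(x)<\min_{\partial B}\phi-h.
\end{equation}
Each cut preserves \eqref{eq:trap}. Indeed, the scan gives $y\in B$ with
\[
\phi(y)\le\min\{\phi(x),\min_S\phi\}+h<\min_{\partial B}\phi.
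\]
The descent path thus stays in $B$, and it ends at a value at most $\min\{\phi(x),\min_S\phi\}-2h$. The boundary of the new box lies in $\partial B\cup S$, so \eqref{eq:trap} holds again.

After $dj$ cuts, all sides of $B$ have length $2R\epsilon$. By \eqref{eq:trap}, the minimum of $\phi$ on $B$ is attained in the interior, where $\nabla\phi=0$. So $\phi$ varies by at most $2\ell dR^2\epsilon^2<h$ on $B$. This contradicts \eqref{eq:trap}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:as}}

\begin{proof}
By the Borel--Cantelli lemma, almost surely all but finitely many stages succeed. Let $j$ be the last stage completed within $k$ calls. For large $k$, we have $\norm{\nabla\phi(\hat\theta_k)}^2\le16\cdot4^{-j}$. Summing the costs up to stage $j+1$ gives $k=\cO_d(j^{2d+15}4^{j/\gamma_d})$. Stage $j$ uses $\Mean$ with $a=2^{-j}$ at least once, so $k\ge4^j$ and $j\le\log k$. These three bounds give the claim.
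\end{proof}

\section{No algorithm has a larger exponent}\label{app:lower}

\paragraph{Notations.} Let $m=d-1\ge16$. We write $x=(t,y)\in\R\times\R^m$ and call the coordinate $t$ \emph{time}. Fix an integer $J\ge5$ and a real number $N_0$. Put
\[
N_j=N_0^{(5/4)^j}\ \ (j\in\mathbb Z),\qquad N=N_J,\qquad\delta=N^{-2/m},\qquad M=\sqrt N/\delta,\qquad q_j=N_j/M^2.
\]
In \S\ref{sec:wells}--\S\ref{sec:neck}, constants $C$ depend only on $d$ and $J$, and $N_0$ is large in terms of $d$ and $J$. The numbers $N_{j-1},N_{j-2},N_{j-3}$ are the powers $0.8$, $0.64$, $0.512$ of $N_j$. Hence
\begin{equation}\label{eq:scales}
N_{j-3}\ge\sqrt{N_j},\qquad\frac{N_j}{N_{j-1}}\le\frac{N_{j-1}}{N_{j-3}},\qquad\frac{N_{j-2}}{N_{j-1}}\le\frac{N_{j-3}}{N_{j-2}}\le N_j^{-2/m},\qquad\sqrt N\le M\le N^{5/8}.
\end{equation}

\subsection{Wells}\label{sec:wells}

Let $\omega(s)=3s^2-2s^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. For $0<\varrho\le r$, the \emph{well} with centre $c\in\R^m$ is
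\[
W_{c,r,\varrho}(y)=1-\omega(\psi),\qquad\psi=\frac{\norm{y-c}-\varrho}{r}.
\]
It equals $1$ on its \emph{floor} $\{\norm{y-c}\le\varrho\}$ and vanishes for $\norm{y-c}\ge2r$. We abbreviate $W_{c,r}=W_{c,r,r}$ and $\omega'=\omega'(\psi)\in[0,3/2]$. Since $\omega(s)\le3s^2$ and $1-\omega(s)\le3(1-s)^2$ on $[0,1]$, we have $4W(1-W)\le\omega'^2$. Thus
\begin{equation}\label{eq:omega}
|1-2W|+\omega'\ge1,\qquad\text{and}\qquad1-W\le\omega'^2\ \text{ if }W\ge1/4.
\end{equation}

A well whose parameters depend on $t$ is \emph{regular} if $c,r,\varrho$ are $C^1$ and piecewise $C^2$, with first derivatives bounded by $C$ and second derivatives bounded by $C/r$. Where $0<\psi<1$, we then have $\norm{\nabla\psi}\le C/r$, $\norm{\nabla^2\psi}\le C/(r\norm{y-c})$ and $\omega'\le6\norm{y-c}/r$. So $\norm{\nabla W}\le C\omega'/r$, and $\norm{\nabla^2W}\le C/r^2$ almost everywhere. For a coefficient $D(t)$, it follows that
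\begin{equation}\label{eq:hess}
|D|\le Cr^2,\quad|D'|\le Cr,\quad|D''|\le C\qquad\Longrightarrow\qquad\norm{\nabla^2(DW)}\le C\ \text{ a.e.}
\end{equation}

\begin{lemma}\label{lem:well}
Let $Q=t-\Sigma-D(t)W$, where $W$ is regular, $D\ge r$, and $\Sigma(t,\cdot)$ is a nonnegative combination of wells whose floors contain the centre $c(t)$ of $W$. Then $\norm{\nabla Q}\ge D\omega'/r\ge\omega'$. If $\Sigma$ does not depend on $t$, then $|1-D'W|\le C\norm{\nabla Q}$. If moreover $D'=2$, then $\norm{\nabla Q}\ge1/C$.
\end{lemma}

\begin{proof}
Take a well of $\Sigma$, with centre $\bar c$. Its gradient in $y$ is a nonpositive multiple of $y-\bar c$. It is nonzero only if $\norm{y-\bar c}>\norm{c-\bar c}$, and then $\ip{y-\bar c}{y-c}\ge0$. So the derivative of $Q$ in the unit direction of $y-c$ is at least $D\omega'/r$. (At $y=c$ we have $\omega'=0$.) The second claim follows from $|\partial_tQ-1+D'W|=D|\partial_tW|\le CD\omega'/r$. The third follows from \eqref{eq:omega}.
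\end{proof}

\subsection{Mazes}

For $0\le j\le J$, a \emph{$j$-maze} is a random function $V$ on $[0,\tau_j]\times\R^m$, together with a point called its \emph{exit}. It is defined recursively.

Let $b=b_j=2\lceil N_j/N_{j-1}\rceil$ for $j\ge1$, and $b_0=0$. Draw independently points $c_1,\dots,c_{b+1}$, uniform in the centred ball of radius $N_{j-1}/4$, and $(j-1)$-mazes $V_1,\dots,V_b$ with exits $\xi_1,\dots,\xi_b$. The exit of $V$ is $c_{b+1}$. Time is divided into the phases
\[
\text{glide }1,\ \text{visit }1,\ \text{fill }1,\ \dots,\ \text{glide }b,\ \text{visit }b,\ \text{fill }b,\ \text{glide }b+1.
\]
Visits last $\tau_{j-1}$, and glides and fills last $N_{j-1}$. So $\tau_j$ is deterministic and $\tau_j\le CN_j$. In a glide or fill that starts at $t_0$, put $\lambda=\omega((t-t_0)/N_{j-1})$. Let $t_i$ be the start of visit $i$, and set
\[
D(t)=N_j+2t,\qquad D_i(t)=N_{j-1}+2(t-t_i),\qquad E_i=D-D_i.
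\]
Note that $E_i$ is a positive constant. The phases are as follows.
\begin{itemize}
\item \emph{Glide $i$:} $V=DW_{c,r}$, with $(c,r)=(1-\lambda)(c^-,r^-)+\lambda(c_i,N_{j-2})$. Here $(c^-,r^-)=(0,N_{j-1})$ if $i=1$, and $(c^-,r^-)=(c_{i-1}+\xi_{i-1},N_{j-3})$ otherwise.
\item \emph{Visit $i$:} $V=E_iW_{c_i,N_{j-2}}+V_i(t-t_i,y-c_i)$.
\item \emph{Fill $i$:} $V=(1-\lambda)E_iW_{c_i,N_{j-2}}+(D_i+\lambda E_i)W_{c_i+\xi_i,N_{j-3}}$.
\end{itemize}
To first order, $V$ starts as $DW_{0,N_{j-1}}$ and ends as $DW_{c_{b+1},N_{j-2}}$. Since $\lambda'=0$ at the ends of each phase, $V$ is $C^1$. By induction, $0\le V\le D$, all centres have norm at most $N_{j-1}/2$, and $V=0$ for $\norm y\ge3N_{j-1}$. Only the last glide depends on the exit.

\paragraph{Layers.} We also define recursively a decomposition $V=V^0+\dots+V^j$. Extend the translated copy of $V_i$ by $\lambda D_iW_{c,r}$ on glide $i$, by $(1-\lambda)D_iW_{c_i+\xi_i,N_{j-3}}$ on fill $i$, and by zero elsewhere. Count these extensions in its layer $j-1$. For $l<j$, let $V^l$ be the sum of the layers $l$ of the extended copies. Let $V^j$ be the remainder.

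The layers are $C^1$. Those with $l<j$ vanish to first order at $t=0$ and identically on the last glide. Layer $l$ consists of wells with $r\ge\sqrt{N_l}$, whose coefficients are bounded by $CN_l$ and have derivatives bounded by $CN_l/N_{l-1}$. Hence $\norm{\nabla V^l}\le C\sqrt{N_l}$.

\begin{lemma}\label{lem:mazegeom}
For every realization, $\nabla V$ is $C$-Lipschitz and $\norm{\nabla(t-V)}\ge1/C$.
\end{lemma}

\begin{proof}
At each time, $V$ is a combination of at most $J+2$ regular wells. By \eqref{eq:scales}, each term satisfies \eqref{eq:hess}. This gives the first claim.

For the second, follow the nested visits down to the maze that is currently in a glide or a fill. Each enclosing visit contributes a well that does not depend on $t$ and whose floor contains all centres of the inner mazes. In a glide, Lemma~\ref{lem:well} applies with $D'=2$.

In a fill of an $l$-maze, let $\bar W$ and $W$ be the first and second wells. The floor of $\bar W$ contains the support of $W$, so $\bar W\ge W$. Also
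\[
\partial_t(t-V)=1-2W+\lambda'E_i(\bar W-W).
\]
If $W\le1/4$, this is at least $1/2$. Otherwise, by \eqref{eq:omega}, \eqref{eq:scales} and the first claim of Lemma~\ref{lem:well},
\[
\lambda'E_i(\bar W-W)\le C\frac{N_l}{N_{l-1}}\,\omega'\le C\frac{N_{l-1}}{N_{l-3}}\,\omega'\le C\norm{\nabla(t-V)}.
\]
So $1\le|1-2W|+\omega'\le C\norm{\nabla(t-V)}$.
\end{proof}

The \emph{layer oracle} answers a query $x$ with $(z_l,\,z_l\nabla V^l(x))_{l\le j}$, where the coins $z_l\sim\mathrm{Bernoulli}(q_l)$ are fresh and independent. A call \emph{solves} $V$ if its time lies in the last glide of $V$ and one of the returned gradients of the layers of $V$ is nonzero. Put $T_0=\lceil M^2/N_0^2\rceil$ and $T_j=b_jT_{j-1}/2$. Then
\begin{equation}\label{eq:T}
N_jM^2/N_0^3\le T_j\le CN_jM^2/N_0^3,\qquad T_jq_jN_j^{-2}\le C/N_0^3.
\end{equation}

\begin{lemma}\label{lem:mazehard}
Every algorithm solves a $j$-maze within $T_j$ calls with probability at most $C/N_0$.
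\end{lemma}

\begin{proof}
Let $\pi_j$ be the supremum of this probability over all algorithms. We have $\pi_0\le T_0q_0\le2/N_0$. It suffices to show that $\pi_j\le2\pi_{j-1}+C/N_0$ for $j\ge1$.

Run the algorithm for $b$ rounds against a censored oracle that uses the same coins as the true one. In round $i$, the \emph{hidden part} consists of the second term of fill $i$ and of all later phases. Its contribution is omitted from every layer. Round $i$ ends as soon as a call solves the translated copy of $V_i$, or else after $T_{j-1}$ calls. A \emph{leak} is a call whose censored and true answers differ.

\emph{Most rounds are long.} The rounds before $i$ do not involve $V_i$. In round $i$, answers outside visit $i$ do not involve $V_i$ either. So round $i$ can be simulated with at most $T_{j-1}$ calls to the layer oracle of $V_i$, and it solves $V_i$ with probability at most $\pi_{j-1}$. By Markov's inequality, with probability at least $1-2\pi_{j-1}$, at least $b/2$ rounds have full length. In that case the rounds contain at least $T_j$ calls.

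\emph{The hidden part is small.} Fix $i$ and a point $(t,y)$, and let $\varsigma=N_j^{-2/m}$. Over the choice of $\xi_i$ and of the $c_l,V_l$ with $l>i$, this point lies in the support of the hidden part with probability at most $(16\varsigma)^m=CN_j^{-2}$. To check this, use \eqref{eq:scales} in three cases.
\begin{itemize}
\item In fill $i$, the hidden support is within $2N_{j-3}$ of $c_i+\xi_i$, and $\xi_i$ is uniform in a ball of radius $N_{j-2}/4$.
\item In visit $l$ or fill $l$ with $l>i$, it is within $3N_{j-2}$ of $c_l$, which is uniform in a ball of radius $N_{j-1}/4$.
\item In glide $l>i$, it is within $2r\le4\varsigma\max\{(1-\lambda)N_{j-2},\lambda N_{j-1}\}$ of $(1-\lambda)(c_{l-1}+\xi_{l-1})+\lambda c_l$. Use the randomness of $\xi_{l-1}$ or of $c_l$, according to which term attains the maximum.
\end{itemize}

\emph{Leaks are rare.} Consider the $T_{j-1}$ queries that would be made from the start of round $i$ if the last glide of $V_i$ were omitted as well. They are independent of $\xi_i$ and of the $c_l,V_l$ with $l>i$. The actual queries of round $i$ are an initial segment of them. A leak requires a query in the hidden support and a fresh coin equal to $1$. Summing over all rounds and using \eqref{eq:T}, a leak occurs with probability at most $bT_{j-1}\cdot Cq_j\cdot CN_j^{-2}\le C/N_0$.

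Without leaks, the censored run coincides with the true run. It then does not solve $V$, because the last glide of $V$ is hidden in every round. This proves the recursion.
\end{proof}

\subsection{Adding a neck and a flat cone}\label{sec:neck}

Let $V$ be a $J$-maze, of duration $\tau=\tau_J$. Write its exit as $N_{J-1}u/4$, where $u$ is uniform in the unit ball of $\R^m$. Let $\rho$ be the primitive of $\omega$ that vanishes on $(-\infty,0]$. It is convex and $\rho(t)\ge t-1/2$, with equality for $t\ge1$. Set
\begin{gather*}
t_*=\tau+N,\qquad\bar t=t_*+M,\qquad w=\frac{e_1}2+\frac u{16},\qquad s(t)=M+M\rho\Big(\frac{t-t_*}M\Big),\\
A(t,y)=t+2\rho\Big(\sqrt{1+\norm y^2}-t-\frac N4\Big),\qquad D(t)=2\rho\Big(t+\frac{N+1}2\Big)-\rho(t-\bar t).
\end{gather*}
The function $A$ is convex, with $\norm{\nabla A}\le3$ and bounded Hessian. We have $D=N+2t$ on $[-N/4,\bar t]$. Define $U=V$ for $t\in[0,\tau]$, and $U=DW_{c,r,\varrho}$ at other times, with these parameters:
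\begin{itemize}
\item For $t\le0$: $c=0$ and $r=\varrho=N_{J-1}$.
\item For $\tau\le t\le t_*$: $(c,r)=(1-\lambda)(N_{J-1}u/4,N_{J-2})+\lambda(Mw,\delta M)$ and $\varrho=r$, where $\lambda=\omega((t-\tau)/N)$.
\item For $t\ge t_*$: $c=sw$, $r=\delta s$ and $\varrho=r\,(1-(1-\delta)s')$.
\end{itemize}
For $t\ge\bar t$, the function $s$ is affine with slope $1$, and $\varrho=\delta^2s$. The function $\Gamma(t)=t-D(t)$ is nonincreasing for $t\ge0$ and equals a constant $\Gamma_*\le-2N$ for $t\ge\bar t+1$. Put
\[
G=A-U-\Gamma_*,\qquad Z=\{t\ge\bar t+1,\ \norm{y-s(t)w}\le\delta^2s(t)\}.
\]
For $j<J$, let $G^j=-V^j$, extended by zero, and let $G^J=G-\sum_{j<J}G^j$. The layer oracle of $G$ is defined as before.

Finally, let $\cK$ be the closed convex cone generated by
\[
\{(-1,y):\norm y\le1/8\}\cup\{(1,y):\norm{y-e_1/2}\le1/8\},
\]
and put $a=(t_*+10M,0)$ and $x_0=(-N/4,0)$.

\begin{lemma}\label{lem:block}
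There is $C_0=C_0(d,J)$ such that, with $H=\{\norm{\nabla G}<1/C_0\}$, every realization satisfies:
\begin{enumerate}
\item[(a)] $\nabla G$ is $C$-Lipschitz, the layers are $C^1$, and $\norm{\nabla G^j}\le C\sqrt{N_j}$.
\item[(b)] $G\ge0$, and $G=0$ on $Z$. Moreover $a'+\cK'\subseteq Z\subseteq a+\cK$, for a closed cone $\cK'$ with nonempty interior and a point $a'$ with $\norm{a'-a}\le CM$.
\item[(c)] $x_0\in a+\cK$. For $x\notin a+\cK$, we have $\norm{\nabla G(x)}\le3$ and $\ip{\nabla G(x)}{x-x_0}\ge\norm{x-x_0}/4$.
\item[(d)] For $x\in H$ and $x'\in Z$, we have $\ip{\nabla G(x)}{x-x'}\ge-2\norm{\nabla G(x)}^2\norm{x-x'}$.
\end{enumerate}
In addition:
\begin{enumerate}
\item[(e)] For every algorithm that uses the layer oracle of $G$, the probability that one of its first $T_J$ queries lies in $H$ is at most $C/N_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{(a)} The added wells are regular and join to first order. They satisfy $r\ge\sqrt N$ and $|D'|,|D''|\le C$. For $t\le t_*$ we have $D\le CN$. For $t\ge t_*$ we have $s\le D\le C(N+s)$ and $s\ge M$, so $D/r\le C(\sqrt N+1/\delta)\le C\sqrt N$. In both cases $D/r\le C\sqrt N$ and $D\le Cr^2$. Now use \eqref{eq:hess} and Lemma~\ref{lem:mazegeom}.

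\emph{The support of $U$.} For $t\le\tau$, it has $\norm y\le3N_{J-1}\le(t_*-t)/8$. For $\tau\le t\le t_*$, it has
\[
\norm y\le(1-\lambda)N_{J-1}+M\le(t_*-t)/8+M.
\]
For $t\ge t_*$, it has $\norm{y-se_1/2}\le s/8$, and $|s-(t-t_*)|\le M$. So the support is within distance $M$ of $(t_*,0)+\cK$. The cone $\cK$ contains the ball of radius $M$ about $(-10M,0)$, so the support lies in $a+\cK$. The ball of radius $8$ about $x_0$ lies there as well. The same bounds show that $A=t$ near every point of the support with $t\ge0$.

\emph{(c)} With $\tilde t=t+N/4$, we have
\begin{equation}\label{eq:A}
A(x)+N/4\ge\max\{\tilde t,\,2\norm y-\tilde t\}-1\ge\norm{x-x_0}/2-1,\qquad A(x_0)+N/4=1.
\end{equation}
Outside $a+\cK$, we have $\nabla G=\nabla A$ and $\norm{x-x_0}\ge8$. By convexity, $\ip{\nabla A(x)}{x-x_0}\ge A(x)-A(x_0)\ge\norm{x-x_0}/4$.

\emph{(b)} For $t\ge0$, we have $A-U\ge\Gamma(t)\ge\Gamma_*$, with equality on $Z$. For $t\le0$, \eqref{eq:A} gives $A-U\ge-5N/4-1\ge\Gamma_*$. The set $Z$ lies in the support of $U$. It contains $a'+\cK'$, where $a'=(\bar t+1,s(\bar t+1)w)$ and $\cK'=\{\norm{y-tw}\le\delta^2t\}$.

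\emph{Location of $H$.} Let $\chi=\omega(\sqrt{1+\norm y^2}-t-N/4)$. Then $\partial_tA=1-2\chi$, and the radial derivative of $A$ in $y$ is at least $\chi$ when $\norm y\ge1$.
\begin{itemize}
\item If $t\le-N/4$, then $\chi=1$ and $\partial_tG\le-1$.
\item If $-N/4\le t\le0$, then $\partial_tG=1-2\chi-2W$. This is at most $-1$ on the floor of the well. Off the floor, the radial derivative of $G$ is at least $\chi+\omega'$, so \eqref{eq:omega} gives $\norm{\nabla G}\ge1/4$.
\item If $t\ge0$ and $x$ is outside the support of $U$, then $\chi>0$ forces $\norm y\ge1$. So $\norm{\nabla G}\ge\max\{|1-2\chi|,\chi\}\ge1/3$.
\item If $0\le t\le\bar t$ and $x$ is in the support of $U$, then $\norm{\nabla G}\ge1/C$, by Lemmas~\ref{lem:well} and~\ref{lem:mazegeom}.
\end{itemize}
For large $C_0$, a point of $H$ therefore has $t\ge\bar t$ and lies in the support of $U$. There $1\le D'\le2$. Lemma~\ref{lem:well} gives $|1-D'W|\le1/2$, hence $W\ge1/4$. It also gives $\omega'\le r/D\le\delta$. From $W\ge1/4$ we get $\psi\le0.7$, hence $\psi\le\omega'\le\delta$. Together with \eqref{eq:omega}, this shows that on $H$,
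\begin{equation}\label{eq:H}
t\ge\bar t,\qquad\norm{y-sw}\le2\delta^2s,\qquad\omega(\psi)=1-W\le\omega'^2\le\norm{\nabla G}^2.
\end{equation}

\emph{(d)} Near $x\in H$, we have $G=\Gamma-\Gamma_*+D\omega(\psi)$. For $x'=(t',y')\in Z$,
\[
\ip{\nabla G(x)}{x-x'}=\Gamma'(t)(t-t')+D\omega'\ip{\nabla\psi}{x-x'}+D'\omega(\psi)(t-t').
\]
The first term is nonnegative, because $\Gamma'\le0$ and $\Gamma'(t)=0$ unless $t<t'$. The second vanishes unless $\psi(x)>0\ge\psi(x')$. In that case it is nonnegative, because $\psi=\norm{y-sw}/(\delta s)-\delta$ has convex sublevel sets in $\{t\ge\bar t\}$. By \eqref{eq:H}, the third term is at least $-2\norm{\nabla G(x)}^2\norm{x-x'}$.

\emph{(e)} Consider the censored run in which $U$ is omitted from the last glide of $V$ onwards. Its queries are independent of $u$. By \eqref{eq:H}, one of the first $T_J$ lies in $H$ with probability at most
\[
T_J(32\delta^2)^m\le CN^{9/4}N^{-4}\le C/N_0.
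\]
It remains to bound the probability that the censored and true runs separate within $T_J$ calls.

If the first differing answer has its time in the last glide, then that call solves $V$. Up to that call, the run can be simulated with the layer oracle of $V$ by omitting $U$ for $t>\tau$. By Lemma~\ref{lem:mazehard}, this case has probability at most $C/N_0$.

Otherwise, some censored query has $t>\tau$, $\norm{y-c(t)}\le2r(t)$ and $z_J=1$. For $t>\tau$, the centre $c(t)$ is a deterministic vector plus $\alpha(t)u$, where $\alpha(t)$ is deterministic. Since $N_{J-2}\le\delta N_{J-1}$, we have $r(t)\le16\delta\alpha(t)$. By \eqref{eq:T}, this case has probability at most $T_Jq_J(32\delta)^m\le C/N_0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

\begin{proof}
Fix the algorithm. We construct deterministic functions $g_i=\sum_jg_{ij}\ge0$ and probabilities $q_{ij}$, for $i\ge1$. The partial sum $\phi_i=g_1+\dots+g_i$ has the stochastic gradient
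\begin{equation}\label{eq:oracle}
\sum_{l\le i}\sum_j\frac{z_{lj}}{q_{lj}}\nabla g_{lj}(\theta),\qquad z_{lj}\sim\mathrm{Bernoulli}(q_{lj})\text{ independent}.
\end{equation}
The gradient in $v$ is always $-v$. We maintain two properties:
\begin{enumerate}
\item[(P1)] $\phi_i$ vanishes on a closed set $Z_i\supseteq a_i+\cK_i$, where $\cK_i$ is a closed cone with nonempty interior. Since $\phi_i\ge0$, also $\nabla\phi_i=0$ on $Z_i$.
\item[(P2)] There are $\epsilon_i>0$ and $L_i<\infty$ such that $\norm{\nabla\phi_i(\theta)}<\epsilon_i$ implies
\[
\ip{\nabla\phi_i(\theta)}{\theta-\theta'}\ge-L_i\norm{\nabla\phi_i(\theta)}^2\norm{\theta-\theta'}\qquad\text{for all }\theta'\in Z_i.
\]
\end{enumerate}
Start with $\phi_0=0$, $Z_0=\cK_0=\R^d$, $a_0=0$ and $\epsilon_0=k_0=1$.

\emph{Step 1: placing the next function.} At step $i\ge1$, take $J=i+4$. The linear form $\nu(t,y)=y_1-t/4$ satisfies $\nu(x)\ge\norm x/16$ on $\cK$. Let $e$ be an interior point of $\cK_{i-1}$. For small $\varepsilon>0$, the map $x\mapsto\nu(x)e+\varepsilon x$ is invertible and sends $\cK$ into $\cK_{i-1}$. Let $\Lambda$ be a positive multiple of this map. For $\beta>0$, define
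\[
\theta=a_{i-1}+\frac{\Lambda(x-a)}M,\qquad g_i(\theta)=\frac\beta{M^2}G(x),\qquad g_{ij}(\theta)=\frac\beta{M^2}G^j(x),\qquad q_{ij}=q_j.
\]
Let $Z_i$ and $a_i$ be the images of $Z$ and $a'$, and let $\cK_i=\Lambda\cK'$. By Lemma~\ref{lem:block}(b), we have $Z_i\subseteq Z_{i-1}$ and (P1) holds. By (a) and (b), we can take first $\Lambda$ and then $\beta$ so small that
\begin{equation}\label{eq:small}
\norm{a_i-a_{i-1}}\le2^{-i},\qquad\mathrm{Lip}(\nabla g_i)\le2^{-i},\qquad\sum_j\frac{\norm{\nabla g_{ij}}_\infty^2}{q_{ij}}\le2^{-i}.
\end{equation}
These choices do not depend on $N_0$ or on the realization of $G$.

\emph{Step 2: small gradients occur only in $H$.} Put $\beta_-=\beta/\norm\Lambda$ and $\beta_+=3\beta\norm{\Lambda^{-1}}\ge\beta_-$. Let $\theta^\circ\in Z_{i-1}$ be the image of $x_0$. For $\theta\notin Z_{i-1}$, property (c) gives
\[
\norm{\nabla g_i(\theta)}\le\frac{\beta_+}M,\qquad\ip{\nabla g_i(\theta)}{\theta-\theta^\circ}\ge\frac{\beta_-}{4M}\norm{\theta-\theta^\circ}.
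\]
If $\norm{\nabla\phi_{i-1}(\theta)}\ge2\beta_+/M$, then $\norm{\nabla\phi_i(\theta)}\ge\beta_+/M$. Otherwise, for large $N_0$, (P2) for $i-1$ applies and gives
\[
\norm{\nabla\phi_i(\theta)}\ge\frac{\beta_-}{4M}-\frac{4L_{i-1}\beta_+^2}{M^2}\ge\frac{\beta_-}{8M}.
\]
On $Z_{i-1}$, we have $\nabla\phi_i=\nabla g_i$, whose norm is at least $\beta_-\norm{\nabla G(x)}/M$. So, with $\epsilon_i=\beta_-/(M\max\{8,C_0\})$,
\begin{equation}\label{eq:where}
\norm{\nabla\phi_i(\theta)}<\epsilon_i\quad\Longrightarrow\quad\theta\in Z_{i-1}\ \text{ and }\ x\in H.
\end{equation}
Property (P2) for $i$ now follows from (d) by the affine change of variables.

\emph{Step 3: choosing $N_0$ and the realization.} Let $k_i=T_J$ and $\zeta_i=4(4/5)^J$. From $M=N^{(m+4)/(2m)}$ we get
\[
NM^2=M^{4(d+1)/(d+3)}=M^{2/\gamma_d}.
\]
So \eqref{eq:T} gives $k_i^{\gamma_d}\ge M^2/N_0^3$. Since $J\ge5$, we have $M^2\ge N\ge N_0^3$. Thus $k_i\ge N$ and $k_i^{\zeta_i}\ge N_0^4$, and so $k_i^{\gamma_d+\zeta_i}\ge N_0M^2$. Moreover, $\sum_jq_{ij}=\cO(\delta^2)$ and $\sum_j\norm{\nabla g_{ij}}_\infty=\cO(\delta)$ tend to $0$ as $N_0\to\infty$. We can therefore take $N_0$ so large that $k_i>k_{i-1}$, the probability in (e) is at most $2^{-i}$, and
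\begin{equation}\label{eq:large}
k_i^{\gamma_d+\zeta_i}\epsilon_i^2\ge i,\qquad k_{i-1}\sum_jq_{ij}\le2^{-i},\qquad\sum_j\norm{\nabla g_{ij}}_\infty\le2^{-i}\min_{l<i}\epsilon_l.
\end{equation}
The oracle \eqref{eq:oracle} can be simulated with the layer oracle of $G$. By (e), \eqref{eq:where} and averaging, there is a realization of $G$ for which the run with oracle \eqref{eq:oracle} satisfies
\begin{equation}\label{eq:miss}
\mathbb P\Big(\min_{t<k_i}\norm{\nabla\phi_i(\theta_t)}<\epsilon_i\Big)\le2^{-i}.
\end{equation}
Fix this realization. This completes step $i$.

\emph{Step 4: the limit problem.} By \eqref{eq:small}, the points $a_i$ converge to a point $\theta^*$ of the unit ball. It belongs to every $Z_i$, so $g_i(\theta^*)=0$ for all $i$. By \eqref{eq:large}, the series $\sum_i\nabla g_i$ converges uniformly. Hence $\phi=\sum_ig_i$ is well defined, $\phi\ge0=\phi(\theta^*)$, and $\nabla\phi$ is $1$-Lipschitz. Set
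\[
f(\theta,v;z)=\sum_{i,j}\frac{z_{ij}}{q_{ij}}\big(g_{ij}(\theta)-g_{ij}(\theta^*)\big)-\frac{v^2}2.
\]
Since $\sum_{i,j}q_{ij}<\infty$, this is almost surely a finite sum of $C^1$ functions. Since $\sum_{i,j}\norm{\nabla g_{ij}}_\infty<\infty$, its expectation is $\phi(\theta)-v^2/2$ and its gradient is unbiased. By \eqref{eq:small}, the variance of the gradient is at most $1$.

Run the algorithm on this problem. By \eqref{eq:large}, with probability at least $1-2^{-i}$, all coins $z_{lj}$ with $l>i$ vanish during the first $k_i$ calls. On that event, the run agrees with the run in \eqref{eq:miss}. Also $\norm{\nabla\phi-\nabla\phi_i}_\infty\le\epsilon_i/2$. By the Borel--Cantelli lemma, almost surely, for all large $i$,
\[
k_i^{\gamma_d+\zeta_i}\min_{t<k_i}\norm{\nabla\phi(\theta_t)}^2\ge k_i^{\gamma_d+\zeta_i}\,\frac{\epsilon_i^2}4\ge\frac i4.
\]
Since $\zeta_i\to0$, the proposition follows.
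\end{proof}

\end{document}
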